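# The Price of Viterbi Decoding in Coactive Learning with Hidden Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning, a user answers each prediction with an output that closes at least a fraction $\alpha$ of its utility gap. We study this protocol for linear models with at most $H$ hidden derivations per output, when predictions must come from a Viterbi decoder. We prove three worst-case results for every fixed $\alpha\in(0,1)$ and $H\ge2$. Without a margin, expected average regret is at least $1/160$ at every horizon, already with 11 features. With margin $\gamma$ and unrestricted dimension, the optimal number of mistakes is $\gamma^{-2-\lambda}$ up to logarithmic factors, where $\lambda=\ln H/\ln\frac1{1-\alpha}$, provided that the weights may depend on the current input. The algorithm attaining this bound is not computationally efficient. If the weights are fixed before each input arrives, as in online parameter tuning, then $\exp(\gamma^{-c(\alpha)})$ mistakes are necessary for small $\gamma$, even on i.i.d. inputs. The lower bounds allow randomization and unlimited computation. In contrast, about $\gamma^{-2}$ mistakes suffice if feedback is optimal, if nothing is hidden, or if predictions need not come from the decoder.

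## 1 Introduction

Online structured prediction is usually organized around a decoder. The learner maintains a weight vector, the decoder finds the highest scoring derivation, and the output of that derivation is shown to the user. Discriminative training in statistical machine translation (SMT) follows this pattern (Liang et al., 2006; Chiang, 2012). Sokolov et al. (2015) proposed to train such systems by coactive learning (Shivaswamy and Joachims, 2012), so that users need only improve a translation and need not perfect it.

Their proposal combines two kinds of missing information. The feedback is not the best output, and it comes without a derivation. For this setting they state an $O(1/\sqrt T)$ bound on the average regret of a latent perceptron. The proof needs the feedback to be an improvement under the derivation that the *learner* imputes to it, which is a condition on the learner's current weights as well as on the user. This leaves the underlying question open: if the user reliably improves the visible output, can the decoder be trained, by any update rule, and at what cost?

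We answer this question in the worst case. There are three contributions, each for every fixed informativeness $\alpha\in(0,1)$.

- Without a margin, no learner that predicts with the decoder has vanishing average regret (Theorem 1). Eleven features, two derivations per output, and a single repeated input suffice, where the input depends on $\alpha$ and on the horizon. The learner may inspect the whole search space before choosing its weights.

- With margin $\gamma$ and at most $H\ge2$ derivations per output, learning is possible. If the weights may depend on the current input, the exponent 2 in Novikoff's (1962) dimension-free mistake bound becomes exactly
$$2+\frac{\ln H}{\ln\frac1{1-\alpha}}$$
(Theorem 2). Thus the quality of feedback enters the exponent, and not only the constant. The upper bound comes from a new, computationally inefficient algorithm.

- If the weights must be chosen before the input is seen, no polynomial mistake bound exists, even for i.i.d. inputs and $H=2$ (Theorem 3). The same gap appears in the number of fresh examples needed to train one weight vector for use at test time (Theorem 4).

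| Learner | $H=1$ or $\alpha=1$ | $H\ge2$ and $\alpha<1$ |
|---|---|---|
| may predict any output | $\Theta(\gamma^{-2})$ | $\tilde\Theta(\gamma^{-2})$ |
| decoder, weights chosen after the input | $\Theta(\gamma^{-2})$ | $\tilde\Theta(\gamma^{-2-\lambda})$ |
| decoder, weights chosen before the input | $\Theta(\gamma^{-2})$ | $\exp(\gamma^{-\Theta(1)})$ |

Table 1: Optimal expected number of mistakes as $\gamma\to0$, for fixed $\alpha$ and $H$, unrestricted dimension, and feedback without slack. Here $\lambda=\ln H/\ln\frac1{1-\alpha}$, and tildes hide powers of $\ln(1/\gamma)$.

Section 2 reviews related work. Section 3 presents the algorithm and the theorems, and Section 4 explains the mechanism shared by the lower bounds. All proofs are in the appendix.

## 2 Related Work

Without hidden derivations, the preference perceptron of Shivaswamy and Joachims (2012) has average regret $O(1/(\alpha\sqrt T))$. Dimension-dependent bounds were developed under the names contextual recommendation and online inverse optimization (Gollapudi et al., 2021; Cai et al., 2026; Sakaue, 2026). The algorithm of Gupta et al. (2026) is deterministic, fixes its weights before each input, and needs only feedback that is no worse than the prediction. In our setting with $H=1$, it has *total* regret $O(\sqrt d/\alpha)$ at every horizon. Theorem 1 shows that a second derivation turns bounded total regret into linear total regret.

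With hidden derivations, the closest analyses are those of Sun et al. (2013) for full information and Sokolov et al. (2015) for weak feedback. Both concern particular perceptron updates. Joshi et al. (2025) and Dewasurendra (2026) learn general reward classes from demonstrations. They predict by voting over hypotheses, so their predictions need not be optimal under any single model.

Predicting with the decoder is a form of proper learning, whose limits have been studied in other protocols (Angluin, 1990; Daniely and Shalev-Shwartz, 2014; Hanneke et al., 2021). Our lower bounds use the principle behind Angluin's approximate fingerprints: each prediction receives an answer that rules out very few targets. One construction uses the overlap function of Knuth et al. (1977). Our algorithm splits a learner into weighted copies, one for each guess of the missing information. This device is known (Littlestone and Warmuth, 1994; Auer and Long, 1999). The new part is a voting rule whose winner can be produced by the decoder.

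## 3 Coactive Learning with a Viterbi Decoder

### 3.1 Notation and Background

An input $x$ has a finite set $\mathcal Y(x)$ of outputs. Each output $y$ has between 1 and $H$ derivations. We identify a derivation with its feature vector $v\in\mathbb R^d$ and assume $\|v\|\le1$. We write $V(x,y)$ for the derivations of $y$, and $V(x)$ for all derivations of $x$. A weight vector $w$ scores outputs by
$$U_w(x,y)=\max_{v\in V(x,y)}w^\top v .$$
Given $w$, the *decoder* returns a highest scoring derivation and its output.

In round $t$ the learner observes $x_t$, including all feature vectors, predicts $y_t$, and receives feedback $\bar y_t\in\mathcal Y(x_t)$. Inputs may depend on earlier rounds. We distinguish three classes of learners, all of which may be randomized.

- An *unrestricted learner* may predict any output.
- A *Viterbi learner* chooses any $w_t\in\mathbb R^d$ after seeing $x_t$, and predicts the decoder's output for $w_t$.
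- A *tuner* is a Viterbi learner that chooses $w_t$ before seeing $x_t$. Given the past, $w_t$ and $x_t$ are independent.

Online perceptron and large-margin algorithms are tuners, whatever surrogate references or step sizes they use.

Our upper bounds hold however ties are broken. Our lower bounds let the learner break ties whenever $w_t\neq0$. For $w_t=0$, the decoder returns a default output that is specified with the input.

### 3.2 Weak Feedback on Outputs

The user's utility is $U_{w_*}$ for an unknown $w_*$ with $\|w_*\|\le1$. The regret of an output and the average regret are
$$r(x,y)=\max_{y'}U_{w_*}(x,y')-U_{w_*}(x,y),\qquad \mathrm{REG}_T=\frac1T\sum_{t=1}^T r(x_t,y_t).$$
Throughout, feedback is *strictly $\alpha$-informative* for some $\alpha\in(0,1]$. With $\beta=1-\alpha$, this means
$$r(x_t,\bar y_t)\le\beta\, r(x_t,y_t).\tag{1}$$
This is condition (2) of Sokolov et al. (2015), without slack and without re-scaling.

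An input has *margin* $\gamma\in(0,1]$ if its best output is unique and every other output has regret at least $\gamma$. A *mistake* is a prediction other than the best output. Under a margin, (1) implies that round $t$ is a mistake exactly when $\bar y_t\ne y_t$, so the number of mistakes is the number of post-edits. We write $\ell=\ln(e^2/\gamma)$.

### 3.3 Optimistic Latent Perceptron

Algorithm 1 is given $\alpha\in(0,1)$, $H$ and $\gamma$, and sets
$$\beta'=\beta^{1-1/\ell},\qquad \rho=\frac{(\beta'-\beta)\gamma}{2},\qquad \lambda'=\frac{\ln H+1/\ell}{\ln(1/\beta')}.$$
It maintains a finite list of *voters*, which are vectors $u$ in the unit ball with masses $\pi(u)$. On the current input, let $v_u$ be a highest scoring derivation for $u$, and let $g_u(v)=u^\top(v_u-v)\in[0,2]$ be the gap that $u$ assigns to $v$. Let $\Pi$ denote projection onto the unit ball.

**Algorithm 1** Optimistic Latent Perceptron

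Start with the single voter $0$, of mass 1. In round $t$:

1. Observe $x_t$. Find $\hat v\in V(x_t)$ maximizing $S(v)=\sum_u\pi(u)\,(\rho+g_u(v))^{-\lambda'}$.
2. Decode with $w_t=\sum_u\pi(u)\,(\rho+g_u(\hat v))^{-\lambda'-1}\,u$. This gives the prediction $y_t$ and its derivation $v_t$.
3. Obtain $\bar y_t$. If $\bar y_t=y_t$, end the round.
4. For each voter $u$ and each $a\in V(x_t,\bar y_t)$, put $\delta_u(a)=a-\beta'v_t-(1-\beta')v_u$. The voter *fails* if $u^\top\delta_u(a)<\rho$ for all $a$.
5. Replace each failing voter $u$ by the voters $\Pi\big(u+\tfrac\rho4\delta_u(a)\big)$, $a\in V(x_t,\bar y_t)$, each of mass $\pi(u)/(2H)$.

The score $S$ favors derivations that some voters consider nearly optimal. It is convex in $v$, so decoding with its gradient at $\hat v$ yields a maximizer. A correction shrinks gaps by a factor of about $\beta$, but it may divide the voters among $H$ derivations. These two effects balance when $H\beta^\lambda=1$, which is the origin of the exponent.

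### 3.4 Convergence Analysis

We first consider learning without a margin.

**Theorem 1.** *For every $\alpha\in(0,1)$ and $T\ge1$ there is an input with $d=11$ and $H=2$ with the following property. For every Viterbi learner that is shown this input $T$ times, there are a vector $w_*$ and a strictly $\alpha$-informative user such that*
$$\mathbb E[\mathrm{REG}_T]\ge\frac1{160}.$$

The constant does not depend on $\alpha$. An unrestricted learner could simply repeat the user's last correction on this input, for a total regret of at most $2/\alpha$.

Theorem 1 applies to the latent perceptron. Hence the regret bound of Sokolov et al. (2015, Theorem 1) does not follow from their feedback condition as written, which asks only that *some* derivation of $\bar y_t$ be an improvement. Their proof is valid when the imputed derivation is such an improvement. No change of update rule can recover their bound from (1) alone.

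A margin restores convergence, at a rate that we determine up to logarithms.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $H\ge2$, and let $\lambda=\ln H/\ln(1/\beta)$. Assume margin $\gamma$ and strictly $\alpha$-informative feedback. With constants depending only on $\alpha$ and $H$:*

*(a) Algorithm 1 makes $O(\gamma^{-2-\lambda}\ell^{3+\lambda})$ mistakes, in any dimension and over any number of rounds.*

*(b) For all sufficiently small $\gamma$, every Viterbi learner can be forced to make $\Omega((\gamma\ell)^{-2-\lambda})$ mistakes in expectation, using adaptively chosen inputs of dimension polynomial in $1/\gamma$.*

For $H=2$, the exponent is 3 at $\alpha=0.5$ and about 8.6 at $\alpha=0.1$. Algorithm 1 adapts its weights to the input, and the next theorem shows that this is necessary.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently small $\gamma$. There is a distribution over inputs, with $H=2$ and dimension polynomial in $1/\gamma$, such that for every tuner there are a vector $w_*$ and a strictly $\alpha$-informative user for which:*

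- *every input has margin $\gamma$, and*
- *with probability at least $1/2$, the first $\lceil\exp(\gamma^{-c})\rceil$ predictions on i.i.d. inputs are all mistakes.*

The remaining entries of Table 1 use standard ideas. We include them for comparison.

**Proposition 1.** *Assume margin $\gamma$ and strictly $\alpha$-informative feedback.*

*(a) In dimension $\lfloor\gamma^{-2}\rfloor$, every learner can be forced to make $\lfloor\gamma^{-2}\rfloor/2$ expected mistakes, even if $H=1$ and $\alpha=1$.*

*(b) A deterministic tuner makes at most $4/(\alpha\gamma)^2$ mistakes if $H=1$, and at most $H^{1+4/(\alpha\gamma)^2}$ if $H\ge2$.*

*(c) If $\alpha=1$, a randomized tuner makes at most $8\gamma^{-2}\ln(2H)$ expected mistakes.*

*(d) For fixed $\alpha<1$ and $H$, an unrestricted learner makes $O(\gamma^{-2}\ell^3)$ mistakes.*

### 3.5 Generalization Analysis

A deployed system uses one weight vector for all inputs. For i.i.d. inputs, let $\mathrm{err}(w)$ be the probability that decoding a fresh input with $w$ is a mistake. Input-dependent weights turn out to be needed only while feedback is collected.

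**Theorem 4.** *Fix $\alpha\in(0,1)$ and $H\ge2$. Assume i.i.d. inputs with margin $\gamma$ and strictly $\alpha$-informative feedback.*

*(a) From $T$ rounds of Algorithm 1 one can compute a random vector $\hat w$ with $\mathbb E[\mathrm{err}(\hat w)]=O(\gamma^{-2-\lambda}\ell^{3+\lambda}/T)$.*

*(b) For the distribution of Theorem 3, let $\hat w$ be computed in any way from $T<\exp(\gamma^{-c})$ rounds of a tuner, each on a fresh input. Then $\mathbb E[\mathrm{err}(\hat w)]\ge1/2$ for some admissible $w_*$ and user.*

## 4 Hard Instances

### 4.1 Corrections That Are Never Decoded

Let $w_*=\pm1$ in one dimension, and consider three outputs with derivation sets $\{1\}$, $\{-1\}$ and $\{0.99,-0.99\}$. The third output is almost perfect for both signs, but no nonzero weight decodes it. A user who always returns it reveals nothing. This user violates (1) whenever the prediction is correct, so the example does not prove our theorems. We need corrections that improve *every* decodable output, for almost all candidate values of $w_*$ at once.

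The following lemma reduces this task to constructing nonnegative functions. Fix finitely many *targets* $\theta_i$, $i\in I$, in the unit ball, and a number $\Gamma>0$. A *cost* is a function $q:I\to[0,\infty)$ of the form $q(i)=\theta_i^\top f_q$ with $\|f_q\|\le\Gamma$. The cost of an output $y$ for target $i$ is $-4\Gamma\,U_{\theta_i}(x,y)$. For $\nu\in\mathbb R_{\ge0}^I$, write $\nu(q)=\sum_i\nu_iq(i)$.

**Lemma 1.** *There is a map $w\mapsto\nu_w\in\mathbb R^I_{\ge0}$, depending only on the targets, with the following property. Take a nonempty finite family of costs (decoys), a finite family of nonempty sets of at most $H$ costs (corrections), and a possibly empty finite family of further costs (ideals). Then there is an input such that:*

*(a) Each ideal $q$ is an output of cost $q$, and each correction $C$ is an output of cost $\min_{q\in C}q$. Every other output, including the default, is a "copy" of a decoy $q$ and has cost at least $q$. Each decoy has a copy of cost exactly $q$.*

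*(b) Let $w\ne0$ and let $q'$ belong to a correction. If $\nu_w=0$, or if $\nu_w(q)<\nu_w(q')$ for some decoy $q$, then under $w$ some copy scores strictly higher than the derivation for $q'$.*

Regret equals cost minus the least cost, divided by $4\Gamma$. The least cost is nonnegative. Therefore feedback satisfies (1) whenever its cost is at most $\beta$ times that of the prediction.

### 4.2 Reference Runs

In each lower bound, a prediction *exposes* a small set of targets. The user returns a prescribed correction if the true target is not exposed, and a best output otherwise.

The *reference run* is the interaction in which the prescribed correction is always returned, with the same random choices. (We extend the learner arbitrarily to histories that no target explains.) If no prediction in the reference run exposes the true target, then by induction the real run equals the reference run. We bound the probability of exposure for a random target, and then fix the target by averaging.

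The lower bounds also hold for learners that may predict any member of the decoder's $n$-best list, for any $n$ fixed in advance. To see this, replace every copy by $n$ identical outputs, and let the default list consist of copies. A correction that is beaten by a copy is then outside the list, and nothing else in the proofs changes.

## 5 Discussion

Hidden derivations, weak feedback and Viterbi decoding are compatible in pairs: any two of them permit about $\gamma^{-2}$ mistakes. All three together raise the exponent to $2+\lambda$ if the weights may follow the input, and rule out polynomial bounds if they may not. The reason is that an output with several derivations can suit users who agree on nothing else. It is then a valid correction that says almost nothing about which user wrote it.

These are worst-case results, and they do not contradict the convergence that Sokolov et al. (2015) observed on translation data. Our search spaces are large and artificial, and Theorem 1 uses very small score differences. The upper bounds assume feedback without slack and known parameters, and Algorithm 1 may keep exponentially many voters. For tuners, we leave open where the truth lies between $\exp(\gamma^{-c})$, with our small constant $c$, and $\exp(O(\gamma^{-2}))$.

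## Appendix: Proofs of Theorems

### Proof of Lemma 1

Project $w$ onto the closed convex cone generated by the targets. Write the projection as $\sum_i\nu_i\theta_i$, with $\nu=\nu_w\ge0$ of least norm, and let $z=w-\sum_i\nu_i\theta_i$. Optimality of the projection gives $\theta_i^\top z\le0$ for all $i$, with equality whenever $\nu_i>0$.

For $J\subseteq I$, let $F_J$ be the compact set of unit vectors $e$ such that $\theta_i^\top e\le0$ for all $i$, with equality on $J$. Let $E$ consist of $0$ and a finite $\frac12$-net inside each $F_J$.

Represent each ideal, and each cost in a correction, by the derivation $-f_q/(4\Gamma)$. For each decoy $q$ and each $e\in E$, create a copy whose only derivation is $(-f_q+3\Gamma e)/(4\Gamma)$. All these vectors have norm at most 1. The copy has cost $q(i)-3\Gamma\theta_i^\top e\ge q(i)$, with equality for $e=0$. Make any copy the default. This proves (a).

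For (b), take $e=0$ if $z=0$. Otherwise let $J$ be the support of $\nu$, so that $z/\|z\|\in F_J$, and take a net point $e\in F_J$ within distance $\frac12$ of it. In both cases $w^\top e=z^\top e\ge\frac78\|z\|$. The score of the corresponding copy of $q$ minus the score of the derivation for $q'$, multiplied by $4\Gamma$, is
$$w^\top(f_{q'}-f_q)+3\Gamma w^\top e\ \ge\ \nu(q')-\nu(q)-2\Gamma\|z\|+\tfrac{21}8\Gamma\|z\| .$$
This is positive if $\nu(q)<\nu(q')$. It is also positive if $\nu=0$, since then $z=w\ne0$. □

### Proof of Theorem 1

**A family of polynomials closed under improvement.** Put $\tau=\beta^2/20$, $K=\tau^{-3}$ and $\zeta=\tau^{3/2}/4$, so that $K\zeta^2=1/16$. Choose $L$ with $2^L\ge4T$. For a binary string $s$ of length $j\le L$, let
$$\omega_s=\sum_{i\le j}s_i\zeta^i,\qquad D_s(\omega)=(\omega-\omega_s)^2/\zeta^{2j}.$$
Let $\Omega=\{\omega_s:|s|=L\}\subset[0,\frac13]$, and identify its $2^L$ points with their strings. Summing geometric series gives, for $\omega\in\Omega$:

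- $D_s(\omega)\le4\zeta^2$ if $\omega$ extends $s$;
- $D_s(\omega)\ge\frac14$ if $\omega$ does not extend $s$;
- $D_s(\omega)\le4$ if $\omega$ extends the sibling of $s$.

Let $\mathcal P$ be the following family of positive polynomials of degree at most 4:
$$A_s=\tau^{2j}(1+KD_s)\quad(j\le L),\qquad B_s=\tau^{2j+1}(1+KD_{s0}D_{s1})\quad(j<L).$$
We claim that each $p\in\mathcal P$ has successors $p_0,p_1\in\mathcal P$ such that
$$\min(p_0,p_1)\le5\tau p=(\beta/2)^2\,p\quad\text{at all but at most one point of }\Omega.\tag{2}$$

The successors of $B_s$ are $A_{s0}$ and $A_{s1}$. At each point, one of $D_{s0},D_{s1}$ is at least $\frac14$, so their minimum is at most $4D_{s0}D_{s1}$. Hence $\min(A_{s0},A_{s1})\le4\tau B_s$.

The successors of $A_s$ are $B_s$ and $A_{s^-}$, where $s^-$ is the parent of $s$. If only one of them exists, use it twice. If $\omega$ extends $s$ and $j<L$, then $D_{s0}D_{s1}\le16\zeta^2$, so $B_s\le2\tau^{2j+1}\le2\tau A_s$. If $\omega$ does not extend $s$, then
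$$|\omega-\omega_{s^-}|\le|\omega-\omega_s|+\zeta^j\le3|\omega-\omega_s|,$$
so $D_{s^-}\le9\zeta^2D_s$. Using $1\le4D_s$, we get
$$A_{s^-}\le\tau^{2j-2}(4+9K\zeta^2)D_s\le5\tau\cdot\tau^{2j}KD_s\le5\tau A_s .$$
The only remaining case is $j=L$ and $\omega=\omega_s$. This proves (2).

**The input.** Let $m(\omega)=(\omega,\omega^2,\omega^3,\omega^4)$, and let $e_{-1},e_0,e_1$ be the standard basis of $\mathbb R^3$. The targets are
$$\theta_{a,\omega}=\tfrac12\big(e_a,\ m(\omega),\ a\,m(\omega)\big)\in\mathbb R^{11},\qquad a\in\{-1,0,1\},\ \omega\in\Omega .$$
They lie in the unit ball. A vector $f=2(\kappa,g,g')$ represents the function $\kappa_a+(g+ag')^\top m(\omega)$. We can therefore prescribe arbitrary polynomials of degree at most 4 for two values of $a$, and the constant term for the third.

For each ordering $(a,b,c)$ of $\{-1,0,1\}$ and all $p,p'\in\mathcal P$, define a decoy $Q=Q[a,p;b,p']$ by
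$$Q(a,\omega)=\eta\tfrac\beta2\,p(\omega),\qquad Q(b,\omega)=\eta\,p'(\omega),\qquad \kappa_c=1 .$$
As $\eta\to0$, its representing vector tends to $2(e_c,0,0)$. There are finitely many decoys, so we can fix $\eta>0$ such that all representing vectors have norm at most $\frac52$, always $Q(c,\omega)\ge\frac34$, and $\eta p\le\frac14$ on $\Omega$ for all $p\in\mathcal P$.

The prescribed correction for $Q$ is
$$\big\{\,2Q[b,p';a,p_0],\ \ 2Q[c,p';a,p_1]\,\big\}.$$
Apply Lemma 1 with $\Gamma=5$ and no ideals. Every cost in a correction is twice a positive decoy, so by Lemma 1(b) no correction is ever decoded.

A copy of $Q$ exposes the targets whose $\omega$ is the exceptional point of $p$ in (2), if there is one. For all other targets, the correction has cost at most $\beta Q$:

- At $(a,\omega)$, its cost is $2\eta\min(p_0,p_1)\le2\eta(\beta/2)^2p=\beta Q$.
- At $(b,\omega)$, its first member equals $\beta\eta p'=\beta Q$.
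- At $(c,\omega)$, its second member equals $\beta\eta p'\le\beta/4\le\beta Q$.

Thus the user of Section 4.2 satisfies (1).

**The regret.** Draw the target $(a_*,\omega_*)$ uniformly. The reference run is independent of it and exposes at most $T$ points of $\Omega$. So with probability at least $\frac34$ the target is never exposed, and this event does not involve $a_*$.

Consequently, for each $t$, with probability at least $\frac34\cdot\frac13$ the two runs agree and $a_*$ is the label $c$ of the $t$-th prediction. That prediction then has cost at least $\frac34$, while the least cost is at most $\frac14$. Its regret is at least $\frac12\cdot\frac1{4\Gamma}=\frac1{40}$. Hence $\mathbb E[\mathrm{REG}_T]\ge\frac1{160}$. □

### Proof of Theorem 2(a)

Call $u\mapsto u+\kappa\delta/4$ a *$\kappa$-step* if $\|\delta\|\le2$ and $(w_*-u)^\top\delta\ge\kappa>0$. Expanding the square shows that it decreases $\|u-w_*\|^2$ by at least $\kappa^2/4$. Applying $\Pi$ afterwards cannot increase this distance. So a chain of $\kappa$-steps starting at $0$ has length at most $4/\kappa^2$.

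**Lemma 2.** *Start with the voter $0$, of mass 1. Suppose that in round $t$ voters holding a fraction $p_t$ of the mass are replaced, each by at most $H$ children with $1/(2H)$ of its mass. If every replaced voter has a child obtained by a $\kappa$-step, possibly followed by $\Pi$, then $\sum_tp_t\le8\kappa^{-2}\ln(2H)$.*

*Proof.* Following those children from the initial voter shows that the total mass is always at least $(2H)^{-4/\kappa^2}$. Round $t$ multiplies the total mass by at most $1-p_t/2\le e^{-p_t/2}$. □

**The updates make progress.** Consider a mistake of Algorithm 1, and let $a_*$ be a best derivation of $\bar y_t$ under $w_*$. For every voter, $\|\delta_u(a_*)\|\le2$ and
$$\begin{aligned}w_*^\top\delta_u(a_*)&\ge U_{w_*}(x_t,\bar y_t)-\beta'U_{w_*}(x_t,y_t)-(1-\beta')\max_yU_{w_*}(x_t,y)\\&=\beta'r(x_t,y_t)-r(x_t,\bar y_t)\ \ge\ (\beta'-\beta)\gamma=2\rho .\end{aligned}\tag{3}$$
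A failing voter has $u^\top\delta_u(a_*)<\rho$. So Lemma 2 applies with $\kappa=\rho$.

**The decoded derivation maximizes $S$.** The function $S$ is convex on the convex hull of $V(x_t)$, and $\nabla S(\hat v)=\lambda'w_t$. Since $v_t$ is highest scoring under $w_t$,
$$S(v_t)\ge S(\hat v)+\lambda'w_t^\top(v_t-\hat v)\ge S(\hat v).$$

**Enough voters fail.** We have $u^\top\delta_u(a)=\beta'g_u(v_t)-g_u(a)$. So each voter that does not fail has some $a\in V(x_t,\bar y_t)$ with
$$\rho+g_u(a)\le\beta'\big(\rho+g_u(v_t)\big).\tag{4}$$
The contribution of these voters to $S(v_t)$ is therefore at most
$$(\beta')^{\lambda'}\sum_{a\in V(x_t,\bar y_t)}S(a)\le H(\beta')^{\lambda'}S(v_t)=e^{-1/\ell}S(v_t).$$
The failing voters contribute the rest, which is at least $S(v_t)/(2\ell)$. Every factor $(\rho+g_u(v_t))^{-\lambda'}$ lies between $3^{-\lambda'}$ and $\rho^{-\lambda'}$. Hence $p_t\ge(\rho/3)^{\lambda'}/(2\ell)$ on each mistake. By Lemma 2, the number of mistakes is at most
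$$16\,\ell\ln(2H)\,\rho^{-2}\,(3/\rho)^{\lambda'} .$$
For fixed $\alpha$ and $H$, we have $\rho=\Theta(\gamma/\ell)$ and $\lambda'=\lambda+O(1/\ell)$. Thus $(3/\rho)^{\lambda'-\lambda}=O(1)$, and the bound is $O(\gamma^{-2-\lambda}\ell^{3+\lambda})$. □

### Proof of Theorem 2(b)

**Targets and costs.** Let $L\ge1$, $n=\lfloor\beta^{-2L}\rfloor$ and $K=nH^L$. A target is a pair $(\omega,\sigma)$ of a string $\omega\in[H]^L$ and keys $\sigma\in[K]^n$. Each input is determined by counters $b:[H]^L\to[n]$.

For $s,\omega\in[H]^L$, let $\mathrm{ov}(s,\omega)$ be the length of the longest suffix of $s$ that is a prefix of $\omega$. Let $s\cdot h$ be $s$ with its first letter removed and the letter $h$ appended. If $\mathrm{ov}(s,\omega)=j<L$, then $\mathrm{ov}(s\cdot\omega_{j+1},\omega)\ge j+1$.

For a triple $(s,s',k)\in[H]^L\times[H]^L\times[K]$, the *level* of a target is
$$\begin{cases}L+1&\text{if }\omega=s'\text{ and }\sigma_{b(\omega)}=k,\\ L&\text{if }\omega=s'\text{ and }\sigma_{b(\omega)}\ne k,\\ \mathrm{ov}(s,\omega)&\text{if }\omega\ne s'.\end{cases}$$
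Put $c_j=\beta^j-\beta^{L+1}/2$ and $\eta=\alpha\beta^{L+1}/2$, so that
$$c_{j+1}+\eta=\beta c_j.\tag{5}$$
We use the following costs.

- The decoy $q[s,s',k]$ equals $c_j$ on targets of level $j$.
- The correction $C[s,s',k_1,k_2]$ consists of $q[s\cdot1,s,k_1]+\eta$ and of $q[s\cdot h,s',k_2]+\eta$ for $h=2,\dots,H$.
- The ideal for $(s',k)$ equals $0$, $c_L$ and $1$, respectively, in the three cases above.

**Representation.** Use one coordinate for each string of length at most $L$, and one for each element of $[H]^L\times[n]\times[K]$. Take the unit vectors
$$\theta_{\omega,\sigma}=\frac1{\sqrt{L+2}}\Big(\sum_{p\text{ prefix of }\omega}e_p+\frac1{\sqrt n}\sum_{i=1}^ne_{\omega,i,\sigma_i}\Big).$$
Let $s^{(j)}$ be the suffix of $s$ of length $j$. For $j\ge1$, let $j'<j$ be largest such that $s^{(j')}$ is a prefix of $s^{(j)}$. The following sum telescopes:
$$c_{\mathrm{ov}(s,\omega)}=c_0+\sum_{j=1}^L(c_j-c_{j'})\,\mathbf 1[s^{(j)}\text{ is a prefix of }\omega].$$
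To obtain $q[s,s',k]$, add
$$(c_L-c_{\mathrm{ov}(s,s')})\,\mathbf 1[\omega=s']+(c_{L+1}-c_L)\,\mathbf 1[\omega=s',\ \sigma_{b(s')}=k].$$
All coefficients have absolute value at most 1, and the last one at most $\beta^L\le1/\sqrt n$. Allowing for the constant $\eta$, the representing vector has norm at most $\sqrt{L+2}\,(\sqrt{L+1}+3)\le\Gamma:=3(L+2)$. An ideal equals $1-(1-c_L)\mathbf 1[\omega=s']-c_L\mathbf 1[\omega=s',\sigma_{b(s')}=k]$ and obeys the same bound.

Apply Lemma 1. Every cost in a correction exceeds a decoy by $\eta$, so corrections are never decoded. For each target, exactly one ideal has cost 0, and all other outputs have cost at least $\beta^{L+1}/2$. The margin is thus at least $\beta^{L+1}/(24(L+2))$.

**The user.** Draw a table $\Sigma:[H]^L\times[n]\to[K]$ and a string $\omega_*$, uniformly and independently. The true target is $(\omega_*,\Sigma(\omega_*,\cdot))$.

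Associate with each copy the triple of its decoy, and with the ideal for $(s',k)$ the triple $(s',s',k)$. A prediction with triple $(s,s',k)$ *names* the strings $s$ and $s'$, and exposes the targets of level $L+1$. On all other targets its cost is at least $q[s,s',k]>0$. Its prescribed correction is
$$C\big[s,\ s',\ \Sigma(s,b(s)),\ \Sigma(s',b(s'))\big].$$
In each round, set $b(\omega)$ to one plus the number of earlier rounds that named $\omega$, capped at $n$.

Suppose that the true target has level $j\le L$. If $\omega_*\in\{s,s'\}$, then $j=L$, and one member of the correction has level $L+1$. Otherwise $j=\mathrm{ov}(s,\omega_*)<L$, and the member whose $h$ is letter $j+1$ of $\omega_*$ has level at least $j+1$. By (5), the user satisfies (1).

**Counting mistakes.** Run $T=\lfloor nH^L/8\rfloor$ rounds. The reference run is independent of $\omega_*$. In it, at most $2T/n\le H^L/4$ strings are named in $n$ or more rounds, so $\omega_*$ is among them with probability at most $\frac14$.

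If $s'$ has been named in fewer than $n$ earlier rounds, the entry $\Sigma(s',b(s'))$ has not yet been used, and it equals the predicted $k$ with probability $1/K$. Such a match occurs in some round with probability at most $T/K\le\frac18$.

So with probability at least $\frac12$ the target is never exposed, and all $T$ predictions are mistakes. Fix $\Sigma$ and $\omega_*$ by averaging.

Finally, take the largest $L$ with $\beta^{L+1}/(24(L+2))\ge\gamma$. Then $L=O(\ell)$ and $\Omega(1/(\gamma\ell))\le\beta^{-L}\le1/\gamma$. Since $H=\beta^{-\lambda}$, we get $T=\Omega(\beta^{-(2+\lambda)L})=\Omega((\gamma\ell)^{-2-\lambda})$. The dimension is $O(K^2)$, which is polynomial in $1/\gamma$. □

### Proof of Theorem 3

We use the following consequence of hypercontractivity.

**Theorem 5** (Janson, 1997, Theorem 6.7)**.** *For each $D\geq1$ there is $c_D>0$ such that every polynomial $X$ of degree at most $D$ in jointly Gaussian variables satisfies $\mathbb P\big(|X|>t\sqrt{\mathbb EX^2}\big)\le\exp(-c_Dt^{2/D})$ for all $t\ge2$.*

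**Targets.** Constants in this proof depend only on $\alpha$. Let $p=2\lceil\log_2(4/\beta)\rceil$. A standard normal $Z$ satisfies $\mathbb EZ^p\ge1$ and
$$\frac{\mathbb EZ^{2p}}{(\mathbb EZ^p)^2}=\prod_{j=1}^{p/2}\frac{p+2j-1}{2j-1}\ge2^{p/2}\ge\frac4\beta .$$
So the polynomial $P(z,z')=z^{2p}-(3+z^pz'^p)/\beta$ has nonnegative mean at independent standard normal arguments.

Let $k$ be large, $\epsilon=k^{-1/4}$ and $N=\lfloor e^{\sqrt k/4}\rfloor$. There are unit vectors $a_1,\dots,a_N\in\mathbb R^k$ with $|a_i^\top a_j|\le\epsilon$ for $i\neq j$. Indeed, by Hoeffding's inequality, normalized random sign vectors violate this with probability at most $N(N-1)e^{-\sqrt k/2}<1$.

With $m=4p+2$, the targets are the unit vectors
$$\theta_i=(m+1)^{-1/2}\,(1,a_i,a_i^{\otimes2},\dots,a_i^{\otimes m}),$$
of dimension at most $(k+1)^m$. A product $\prod_l g_l^\top a_i$ of at most $m$ linear forms is represented by a vector of norm $\sqrt{m+1}\prod_l\|g_l\|$.

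**A random input.** Draw independent standard Gaussian vectors $g,g'\in\mathbb R^k$, conditioned on $\|g\|,\|g'\|\le2\sqrt k$. By Markov's inequality, this event has probability at least $\frac12$. Put
$$z_i=g^\top a_i,\qquad z_i'=g'^\top a_i,\qquad Q(i)=\frac{3+z_i^pz_i'^p}\beta\le\Lambda:=\frac{3+(4k)^p}\beta .$$
We use the following costs.

- There is one correction, with members $q_1(i)=3+z_i^{2p}$ and $q_2(i)=3+z_i'^{2p}$. Since $p$ is even, its cost is at most $\beta Q$.
- For each $B\subseteq[N]$ with $|B|\le1/\epsilon$, there is a decoy
$$q_B(i)=2+Q(i)-\sum_{j\in B}Q(j)(a_j^\top a_i)^m .$$
- For each $j$, there is an ideal $2\Lambda(1-a_j^\top a_i)$. It vanishes at $i=j$ and is at least $\Lambda$ elsewhere.

In $q_B(i)$, the subtracted terms with $j\ne i$ are nonnegative and sum to at most $\Lambda\epsilon^{m-1}=\Lambda k^{-p-1/4}$, which is at most 1 for large $k$. Therefore
$$1\le q_B\le2\ \text{ on }B,\qquad 1+Q\le q_B\le2+Q\ \text{ outside }B.\tag{6}$$
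Lemma 1 applies with $\Gamma=4\sqrt{m+1}\,\Lambda/\epsilon=\Theta(k^{p+1/4})$. For each target, its own ideal has cost 0 and every other output has cost at least 1. The margin is thus at least $1/(4\Gamma)$.

A copy of $q_B$ exposes $B$, the ideal for $j$ exposes $j$, and the correction itself exposes all targets. On an unexposed target, a prediction has cost at least $Q$. It is then a mistake, and returning the correction satisfies (1).

**A fixed weight vector rarely decodes the correction.** Fix $w$. By Lemma 1 we may assume that $w\ne0$ and $\nu_w\ne0$. Normalize $\nu_w$ to a probability vector $\nu$, and let $B=\{i:\nu_i>\epsilon\}$, so that $|B|\le1/\epsilon$. Neither $\nu$ nor $B$ depends on $(g,g')$. By (6),
$$\nu(q_1)-\nu(q_B)\ge1+F,\qquad F=\sum_{i\notin B}\nu_iP(z_i,z_i').$$

First ignore the conditioning. Then $F$ is a Gaussian polynomial of degree at most $2p$ with $\mathbb EF\ge0$. Let $P_l$ be the Hermite component of $P$ of total degree $l$. We have
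$$\mathrm{Cov}\big(P(z_i,z_i'),P(z_j,z_j')\big)=\sum_{l\ge1}(a_i^\top a_j)^l\,\mathbb EP_l^2\le|a_i^\top a_j|\,\mathrm{Var}\,P .$$
Hence $\mathrm{Var}\,F\le(\sum_{i\notin B}\nu_i^2+\epsilon)\,\mathrm{Var}\,P\le2\epsilon\,\mathrm{Var}\,P$. Theorem 5, applied to $F-\mathbb EF$ with $t$ of order $k^{1/8}$, gives
$$\mathbb P(F\le-1)\le\exp(-c_1k^{1/(8p)})$$
for a constant $c_1>0$. The same argument applies to $q_2$, and conditioning at most doubles probabilities. By Lemma 1(b), $w$ decodes the correction with probability at most $4\exp(-c_1k^{1/(8p)})$.

**Counting mistakes.** Draw the target uniformly. It is independent of the reference run, and a tuner's $w_t$ is independent of $x_t$. So each round of the reference run exposes the target with probability at most
$$\delta=4\exp(-c_1k^{1/(8p)})+\frac1{\epsilon N}.$$
With probability at least $\frac12$, the first $\lfloor1/(2\delta)\rfloor$ predictions are therefore all mistakes.

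Take the largest $k$ with $1/(4\Gamma)\ge\gamma$. Then $k=\Theta(\gamma^{-1/(p+1/4)})$, the dimension is polynomial in $1/\gamma$, and $\ln(1/\delta)=\Omega(\gamma^{-1/(8p^2+2p)})$. The theorem follows with $c=1/(10p^2)$. □

### Proof of Proposition 1

(a) Let $n=\lfloor\gamma^{-2}\rfloor$ and draw $w_*$ uniformly from $\{\pm n^{-1/2}\}^n$. In round $t\le n$, offer two outputs with derivations $e_t$ and $-e_t$. The margin is at least $\gamma$, and each prediction is a mistake with probability $\frac12$.

(b) Keep a queue of vectors, initially containing only $0$, and decode with its first element $u$. On a mistake, remove $u$ and append $u+\frac{\alpha\gamma}4(a-v_t)$ for all $a\in V(x_t,\bar y_t)$. We have $u^\top(a-v_t)\le0$ for all $a$, and $w_*^\top(a_*-v_t)\ge\alpha\gamma$. So one child is an $\alpha\gamma$-step.

The queue therefore always contains a vector of generation at most $4/(\alpha\gamma)^2$. For $H=1$, this bounds the number of mistakes directly. For $H\ge2$, generations are processed in order, so no later generation is ever reached, and at most $H^{1+4/(\alpha\gamma)^2}$ vectors are removed.

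(c) Keep voters as in Lemma 2, and draw $w_t$ from them in proportion to mass. Now $\bar y_t$ is the best output. Say that $u$ fails if one of its highest scoring derivations $v$ belongs to another output. In every round, replace each failing $u$ by the children $u+\frac\gamma4(a-v)$, $a\in V(x_t,\bar y_t)$. The child for $a_*$ is a $\gamma$-step, so $\sum_tp_t\le8\gamma^{-2}\ln(2H)$. The conditional probability of a mistake in round $t$ is at most $p_t$.

(d) Let $G_u(y)=\min_{v\in V(x_t,y)}g_u(v)$. Modify Algorithm 1 to predict an output minimizing $\sum_u\pi(u)\ln(\rho+G_u(y))$, and let each voter use its own best derivation of $y_t$ in place of $v_t$. Inequalities (3) and (4) still hold.

On a mistake, passing from $y_t$ to $\bar y_t$ lowers the logarithm by at least $\ln(1/\beta')$ for each voter that does not fail, and raises it by at most $\ln(3/\rho)$ for the others. Minimality of $y_t$ gives $p_t\ln(3/\rho)\ge(1-p_t)\ln(1/\beta')$, so $p_t=\Omega(1/\ell)$. Lemma 2 yields $O(\ell/\rho^2)=O(\gamma^{-2}\ell^3)$ mistakes. □

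### Proof of Theorem 4

(a) Alongside Algorithm 1, maintain the voters of Proposition 1(c). Update them only in rounds with $\bar y_t=y_t$, in which the best output is known. Let $u_t$ be drawn from these voters before round $t$, and let $p_t$ be the fraction of their mass that fails on $x_t$. Since $x_t$ is independent of the past, $\mathbb E[\mathrm{err}(u_t)]\le\mathbb E[p_t]$.

By Lemma 2, the values $p_t$ in the updating rounds sum to at most $8\gamma^{-2}\ln(2H)$. The other rounds are mistakes of Algorithm 1, so by Theorem 2(a) they contribute $O(\gamma^{-2-\lambda}\ell^{3+\lambda})$. Return $\hat w=u_t$ for a uniformly random $t\le T$.

(b) Let the tuner use $\hat w$ in round $T+1$, and apply Theorem 3. □
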